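# The Price of Explaining an Additive Neural Network: On Clusters, Interactions and Shared Units

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive neural network gives each cluster of interacting features its own sub-network, which makes its ANOVA decomposition accessible. We ask how many hidden units are really needed to output that decomposition. Consider any family of $k$ clusters of size $c$, with $n\ge(10ck)^2$ observed values per feature. For almost every target, the answer is $\phi\,n^{c/2}$ up to a factor $O(\sqrt c\log(k+1))$, where $\phi$ is an explicit covering cost of the family. For all pairwise interactions among $p$ features, predicting takes $\Theta(pn)$ units, reporting the interactions takes $\Theta(p^{3/2}n)$, and the additive network takes $\Theta(p^2n)$. The factor $\sqrt p$ between predicting and explaining is the largest possible. The lower bound holds at every depth and for arbitrarily good approximation. For ReLU networks of fixed depth, it already holds at accuracy polynomial in $n$. The upper bound uses Ruzsa–Szemerédi graphs to let clusters with a common feature share units.

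## 1 Introduction

Additive neural networks (AddNNs) model a response as $f(\mathbf x)=\sum_{j=1}^k g_j(\mathbf x_{T_j})$, with one sub-network for each cluster of features $T_j$. Zhou, Xiong and Singh [1] build Bayesian AddNNs from a computation skeleton and interpret them through a post-training ANOVA decomposition. Their Theorem 4 bounds the cost of evaluating this decomposition for an AddNN and contrasts it with the cost for an unstructured network. That comparison concerns two given architectures. It does not tell us what the *task* of reporting interactions requires.

**Is an explanation more expensive than a prediction?** For local attribution the answer is no: a gradient costs only a constant factor more arithmetic than the function [2]. Interactions are a global form of attribution, and we show that they behave differently. A network that outputs the ANOVA components of $f$ can need order $\sqrt p$ times as many hidden units as one that outputs only their sum. This happens although both tasks store the same information and the number of outputs is negligible.

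**Is the additive skeleton the right way to pay?** It is optimal for disjoint clusters, but it can be far from optimal in general. If $d$ clusters have one feature in common, their $d$ unrelated component functions can be computed together at $O(\sqrt d)$ times the cost of one. Our main result says that, up to a factor $O(\sqrt c\log(k+1))$, no architecture finds any further saving.

**Relation to earlier work.** A table of $N$ arbitrary real values takes $\Theta(\sqrt N)$ ReLU units [3, 4]. For $k$ tables this gives an upper bound $O(k\sqrt N)$, while parameter counting gives a lower bound $\Omega(\sqrt{kN})$. We know of no better published bounds for our problem, and for pairwise interactions both are off by a power of $p$. Adler and Shavit [5] study the sharing of units among many Boolean outputs, with lower bounds from description length. Wang et al. [6] compare spline-based and ordinary networks, with a lower bound for simulating each spline layer by one hidden layer.

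Several of our tools are borrowed. The product structure of a network's Jacobian is standard and underlies capacity results such as [7]. Counting independent products of degree $t$ is the method of Shoup and Smolensky [8] and Raz [9]. We make it stable under errors by using an inequality of Marcus [10]. Induced matchings were used to avoid interference on a shared channel by Birk, Linial and Meshulam [11], and our graphs are a bipartite version of those of Alon, Moitra and Sudakov [12]. The finite accuracy argument is in the spirit of quantitative Sard theory [13].

### 1.1 Preliminaries

**Post-training ANOVA.** Feature $i\in[p]$ has a set $X_i\subset\mathbb R$ of $n$ distinct observed values. Let $\mathbb E_i$ average over $X_i$, and let $\mathbb E$ average over the grid $\mathcal X=X_1\times\dots\times X_p$. The interaction measure of [1] is

$$I_Sf=\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,f .$$

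It uses only values on $\mathcal X$, so all functions below are functions on $\mathcal X$. The operator $I_S$ projects orthogonally onto the functions of $\mathbf x_S$ with mean zero in each variable, a space of dimension $(n-1)^{|S|}$. It annihilates every function that does not depend on some feature of $S$.

**Clusters.** Throughout, $T_1,\dots,T_k$ are distinct sets of size $c\ge2$ with union $[p]$, and

$$n\ge(10ck)^2,\qquad N=n^c .$$

Let $\mathcal F$ be the space of functions $\sum_j g_j(\mathbf x_{T_j})$. "Almost every" refers to Lebesgue measure on $\mathcal F$, or equivalently to any nondegenerate Gaussian prior on it.

**Networks.** A network with $U$ hidden units computes, in order,

$$z_u=b_u+\sum_i w_{ui}x_i+\sum_{v<u}w'_{uv}h_v,\qquad h_u=\sigma_u(z_u).$$

Each output is an affine function of $(\mathbf x,h_1,\dots,h_U)$. The weights and biases $\theta\in\mathbb R^P$ are unrestricted. This covers every depth, all skip connections, and every network assembled from the function blocks and random feature blocks of [1].

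We call a finite list of activations *tame* if its members are definable in a common o-minimal expansion of the real field [14]. Examples include ReLU, threshold, sigmoid, tanh, softplus, erf and GELU [15].

## 2 Counting units: prediction, explanation and the additive skeleton

We first define three costs and two measures of overlap. We then state the main results and describe the two mechanisms behind them. All proofs are in the supplement.

**Definition 1.** For $f\in\mathcal F$, each of the following is the least number of hidden units with which ReLU networks approximate the stated target arbitrarily well on $\mathcal X$.

- $U_{\rm pred}(f)$: the target is $f$.
- $U_{\rm anova}(f)$: the target is the vector of all $I_Sf$ with $S$ contained in a cluster.
- $U_{\rm add}(f)$: the target is $f$, and the network is a sum of $k$ sub-networks, of which the $j$th reads only $\mathbf x_{T_j}$.

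**Definition 2.** Assign each cluster to one of its features, and let $d_i$ count the clusters assigned to feature $i$. Put

$$\phi=\min_{\text{assignments}}\ \sum_{i=1}^p\sqrt{d_i}.$$

Next, choose at most $t-1$ clusters and remove every cluster that meets a chosen one. Let $r_t$ be the least number of clusters that can remain, and put $\mu=\max_{t\ge1}\sqrt{t\,r_t}$.

**Theorem 1.** There is an absolute constant $C$ such that, for almost every $f\in\mathcal F$,

$$\tfrac25\,\mu\sqrt N\ \le\ U_{\rm anova}(f)\ \le\ C\phi\sqrt N .$$

Moreover, $\phi\le\sqrt{2c}\,\lceil\log_2(k+1)\rceil\,\mu$. The upper bound holds for every $f$, with exact outputs and seven hidden layers. The lower bound holds for any fixed tame list of activations.

For symmetric families the logarithm disappears. We call a family *regular* if every feature lies in the same number of clusters.

**Theorem 2.** The following hold for almost every $f\in\mathcal F$.

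(a) For every family, $U_{\rm add}(f)=\Theta(k\sqrt N)$ and $U_{\rm pred}(f)\ge\frac12\sqrt{kN}$. Also $U_{\rm anova}(f)\le 2C\sqrt p\;U_{\rm pred}(f)$.

(b) For a regular family, $\frac1{5c}\sqrt{pkN}\le U_{\rm anova}(f)\le C\sqrt{pkN}$.

(c) For the family of all $c$-subsets of $[p]$, with $c$ fixed and even, the costs have the following exact orders.

| | $U_{\rm pred}$ | $U_{\rm anova}$ | $U_{\rm add}$ |
|---|---|---|---|
| all pairs | $pn$ | $p^{3/2}n$ | $p^2n$ |
| all $c$-subsets | $p^{c/2}n^{c/2}$ | $p^{(c+1)/2}n^{c/2}$ | $p^cn^{c/2}$ |

**Remark 1.** For all pairs, the $p$ Shapley values $I_{\{i\}}f+\frac12\sum_{i'\ne i}I_{\{i,i'\}}f$ can be output with $O(pn)$ units (see the proof of Theorem 2). The extra cost arises when these values are resolved into individual interactions.

### 2.1 Clusters with a common feature can share units

A network can store a table in the weight matrix between two layers. It reads an entry by switching on one row and selecting one column. If several tables share the matrix, several rows are on at once, and each selected column receives unwanted entries.

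A common feature lets the tables coordinate their addresses. For two tables, divide the matrix into blocks and leave the diagonal blocks empty. The common feature picks a pair $u<v$. The first table then uses block $(u,v)$ and the second uses block $(v,u)$, so the unwanted entries lie in the empty blocks $(u,u)$ and $(v,v)$. For $d$ tables we need a dense bipartite graph whose edges split into induced matchings of size $d$. This is a Ruzsa–Szemerédi graph.

**Proposition 1.** Suppose $d$ clusters contain a common feature, and an arbitrary function of each cluster is given. A ReLU network with seven hidden layers and $O(\sqrt{dN})$ units outputs all $d$ functions exactly.

### 2.2 Disjoint clusters limit the number of useful weights

Let $\mathcal Y$ be the space of $k$-tuples $G=(G_1,\dots,G_k)$ of functions on $\mathcal X$, with $\|G\|^2=\sum_j\mathbb E\,G_j^2$. Let $\mathcal G\subset\mathcal Y$ consist of the tuples in which $G_j$ depends only on $\mathbf x_{T_j}$. Let

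$$\mathcal I=\{(I_{T_1}f,\dots,I_{T_k}f):f\in\mathcal F\}\subset\mathcal G .$$

No cluster contains another, so the $k$ entries vary independently and $\dim\mathcal I=k(n-1)^c$.

For subspaces $A\subset\mathcal Y$ and $B\subset\mathbb R^{\mathcal X}$, write $AB$ for the span of the pointwise products $(\alpha_1\beta,\dots,\alpha_k\beta)$ with $\alpha\in A$ and $\beta\in B$. By backpropagation, every first-order change in a network's outputs lies in such a space, with $A$ spanned by the backward signals and $B$ by the forward signals. For a subspace $\mathcal E\subset\mathcal Y$ with orthonormal basis $(\varphi_i)$, define its *deficiency*

$$\operatorname{def}(\mathcal E)=\sum_i\operatorname{dist}(\varphi_i,AB)^2 .$$

This is a trace, so it does not depend on the basis.

**Theorem 3.** If $\dim A,\dim B\le W$, then for every integer $t\ge1$,

$$\operatorname{def}(\mathcal G)\ \ge\ r_tN-\frac{e\,(W+t)^2}{t}.$$

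The case $t=1$ is parameter counting, up to a constant. When many disjoint clusters are available we can take $t$ large, and the $W^2$ weights then count for only about $W^2/t$.

## 3 Finite accuracy and uncertainty

Theorem 1 shows that a network which is too small has a positive error. For ReLU networks we can bound that error from below. Write $\Phi(\theta)\in\mathcal Y$ for the output of a network with $k$ outputs.

**Theorem 4.** There is an absolute constant $C'$ with the following property. Fix a ReLU architecture with $U\le\frac25\mu\sqrt N$ units arranged in $L\ge1$ layers, with skip connections allowed. Draw $s$ uniformly from the unit ball of $\mathcal I$. With probability at least $1-2^{-N}$,

$$\inf_\theta\|\Phi(\theta)-s\|\ \ge\ n^{-C'pk^2L}.$$

For fixed clusters and depth, the lower bound therefore applies at $O(\log n)$ bits of accuracy, however large the weights are.

**Uncertainty about interactions.** Consider a Bayesian network with at most $\frac25\mu\sqrt N$ units that reports the interactions. By the proof of Theorem 1, for *any* distribution on its weights, the law of its outputs is singular with respect to the law of the interactions under a nondegenerate Gaussian prior on $\mathcal F$.

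For linearized networks, as in the Laplace approximation, the failure is of constant size. Take a regular family and $U\le\frac1{5c}\sqrt{pkN}$. Inequality (2) below, with the $t$ used for Theorem 2(b), gives $\operatorname{def}(\mathcal I)\ge kN/4$. So at any fixed weights, the linearized network misses at least a quarter of the variance of a standard Gaussian perturbation of the top-order interactions.

## 4 Discussion

We determined the number of units needed to report an ANOVA decomposition. The bounds are within a factor $O(c)$ for regular families and $O(\sqrt c\log(k+1))$ for all families. We do not know whether the latter factor can be removed, and we have not determined $U_{\rm pred}$ for every family.

We count hidden units, which set the size of a dense implementation. In nonzero weights, the AddNN is already optimal up to a constant. The constant $C$ from our proof is very large. Finally, the results concern real-valued targets at high accuracy. At coarse accuracy, bit extraction [16, 17] can pack several table entries into one weight, and we make no claim for nonlinear networks in that regime.

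## References

[1] H. H. Zhou, Y. Xiong, V. Singh. Building Bayesian neural networks with blocks: on structure, interpretability and uncertainty. arXiv:1806.03563, 2018.

[2] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.

[3] C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

[4] Z. Shen, H. Yang, S. Zhang. Nonlinear approximation via compositions. *Neural Networks* 119, 2019.

[5] M. Adler, N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318.

[6] Y. Wang, J. W. Siegel, Z. Liu, T. Y. Hou. On the expressiveness and spectral bias of KANs. *ICLR*, 2025.

[7] L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.

[8] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *FOCS*, 1991.

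[9] R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing* 6, 2010.

[10] M. Marcus. The permanent analogue of the Hadamard determinant theorem. *Bull. Amer. Math. Soc.* 69, 1963.

[11] Y. Birk, N. Linial, R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Trans. Inform. Theory* 39, 1993.

[12] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253.

[13] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

[14] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[15] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.

[16] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.

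[17] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187.

## 5 Supplement

We first give the constructions. We then prove Theorem 3 and apply it to networks, and finally deduce Theorems 1, 2 and 4.

### 5.1 The constructions

Call a quantity *available* if it is an affine function of units already built. We use two elementary operations.

- **Gate.** If $\beta\in\{0,1\}$ and $\xi\in[0,K]$ are available, one unit computes $\beta\xi=(\xi-K(1-\beta))_+$.
- **Indicators.** If an integer $\xi$ is available, $m+2$ units make all $\mathbf 1[\xi=a]$, $a\in[m]$, available. Indeed $\mathbf 1[\xi=a]=(\xi-a+1)_+-2(\xi-a)_++(\xi-a-1)_+$.

The next two lemmas are known in substance, and we include short proofs.

**Lemma 1** (cf. [3, 4]). Any function on $N'$ points of a Euclidean space is computed by two ReLU layers with at most $4\lceil\sqrt{N'}\rceil$ units.

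*Proof.* Let $m=\lceil\sqrt{N'}\rceil$. Project the points injectively to a line with coordinate $y$, and pad them to $m^2$ points. Split them into consecutive blocks $y_{a,1}<\dots<y_{a,m}$, for $a\in[m]$. The first layer has the $2m$ units $(y-y_{a,1})_+$ and $(y-y_{a,m})_+$. Every function that is affine on each block is then available, because we may interpolate linearly between blocks.

On block $a$, write the target as $\beta_{a,0}+\sum_{b=1}^{m-1}\beta_{a,b}(y-y_{a,b})_+$. Split each coefficient as $\beta^+-\beta^-$ with $\beta^\pm\ge0$. For each $b$ and each sign, use one second-layer unit. Its pre-activation on block $a$ is $\beta^\pm_{a,0}$ if $b=0$, and $\beta^\pm_{a,b}(y-y_{a,b})$ otherwise. The signed sum of these $2m$ units is the target. ∎

**Lemma 2** (cf. [12]). For every $d$ there is a bipartite graph with $V=O(d^{3/2})$ vertices on each side and at least $V^2/4$ edges, whose edges are partitioned into induced matchings of size $d$.

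*Proof.* Let $b=28^3$, and let $m$ be the least integer with $m\ge2b^4$ and $28^{2m}\ge4d$. Each side is $[b]^m$, so $V=28^{3m}=O(d^{3/2})$. For uniform $u,v$, the quantity $|u-v|^2$ has some mean $\nu$ and variance at most $mb^4$. Join $u$ to $v$ if $|u-v|^2\in[\nu-m,\nu+m]$. By Chebyshev's inequality there are at least $V^2/2$ edges.

Group the edges by $u+v$, giving at most $(2b)^m$ groups. Distinct edges $(u,v),(u',v')$ of one group share no endpoint, and the parallelogram law gives

$$|u-v'|^2=|u'-v|^2=\tfrac12\big(|u-v|^2+|u'-v'|^2\big)-|u-u'|^2 .$$

So neither $(u,v')$ nor $(u',v)$ is an edge when $|u-u'|^2>2m$. The number of integer vectors of squared length at most $2m$ is at most $e^{2m}(\sum_{i\in\mathbb Z}e^{-i^2})^m<14^m$. Greedy colouring therefore splits each group into at most $14^m$ induced matchings, for a total of at most $28^{4m}$.

Cut each matching into pieces of size $d$ and delete the remainders. This deletes at most $d\,28^{4m}\le V^2/4$ edges. ∎

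**Proof of Proposition 1.** Let $T_1,\dots,T_d$ contain feature 1, and let the functions be $g_1,\dots,g_d$. By adjusting the output biases we may assume $g_j\ge0$. Write the matchings of Lemma 2 as $\{(u_j^\ell,v_j^\ell)\}_{j\in[d]}$ for $\ell\in[q]$, so that $V^2/4\le qd\le V^2$.

*Addresses.* Put $m_1=\lceil\sqrt{n/q}\rceil$, $m_2=\lceil n^{(c-1)/2}\rceil$ and $m=m_1m_2$. Encode $x_1$ injectively as $(\ell,a_0,b_0)\in[q]\times[m_1]^2$. Encode $\mathbf x_{T_j\setminus\{1\}}$ injectively as $(a_j',b_j')\in[m_2]^2$. Set

$$a_j=(a_0-1)m_2+a_j',\qquad b_j=(b_0-1)m_2+b_j' .$$

Define a matrix $\Theta$, with rows and columns indexed by $[V]\times[m]$, by

$$\Theta_{(u_j^\ell,a_j),(v_j^\ell,b_j)}=g_j(\mathbf x_{T_j}),$$

and let all other entries be zero. This is well defined: the edge determines $(\ell,j)$, and $(\ell,a_j,b_j)$ then determines $\mathbf x_{T_j}$.

*The network.*

1. Compute all the codes by Lemma 1. This takes two layers and $O(\sqrt n+dm_2)$ units.
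2. Compute the indicators of $\ell$ with $O(q)$ units. Every function of $\ell$ is now available.
3. For $v\in[V]$, compute $\bar a_v=\sum_j\mathbf 1[u_j^\ell=v]\,a_j$ and $\bar b_v=\sum_j\mathbf 1[v_j^\ell=v]\,b_j$. This takes $2dV$ gates.
4. Compute $\mathbf 1[\bar a_v=a]$ and $\mathbf 1[\bar b_v=b]$ for all $v\in[V]$ and $a,b\in[m]$, with $O(Vm)$ units.
5. With $Vm$ gates, compute
$$o_v=\sum_b\mathbf 1[\bar b_v=b]\sum_{u,a}\Theta_{(u,a),(v,b)}\mathbf 1[\bar a_u=a].$$
6. With $dV$ gates, compute the outputs $\sum_v\mathbf 1[v_j^\ell=v]\,o_v$ for $j\in[d]$.

Output $j$ equals $\sum_{j'}\Theta_{(u_{j'}^\ell,a_{j'}),(v_j^\ell,b_j)}$. The matching is induced, so all terms with $j'\ne j$ vanish and the output is $g_j$.

*Size.* Since $n\ge d^2$, we have $Vm_1\le2\sqrt{dn}+V=O(\sqrt{dn})$. Hence $Vm=O(\sqrt{dN})$. Also $q=O(d^2)=O(n)$, $dV=O(d^{5/2})=O(\sqrt d\,n)$ and $dm_2=O(\sqrt{dN})$. As $n\le\sqrt N$, the total is $O(\sqrt{dN})$. ∎

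### 5.2 Proofs for the lower bound

#### 5.2.1 Proof of Theorem 3

*Step 1: the deficiency as an error at each input.* A *cell* is a pair $\omega=(j,a)$, where $a$ is a value of $\mathbf x_{T_j}$. Let $\Omega$ be the set of the $kN$ cells, and let $(\mathbf e_\omega)$ be the standard basis of $\mathbb R^\Omega$. Write $\omega_j(\mathbf x)=(j,\mathbf x_{T_j})$.

Define $\chi^\omega\in\mathcal Y$ by $\chi_j^\omega(\mathbf x)=\mathbf 1[\omega_j(\mathbf x)=\omega]$. The tuples $\sqrt N\chi^\omega$ form an orthonormal basis of $\mathcal G$. Let $\psi^\omega$ be the orthogonal projection of $\chi^\omega$ onto $AB$, and put $\Psi_j(\mathbf x)=(\psi_j^\omega(\mathbf x))_\omega\in\mathbb R^\Omega$. Exchanging the order of summation gives

$$\sum_j\mathbb E\,|\Psi_j(\mathbf x)-\mathbf e_{\omega_j(\mathbf x)}|^2=\sum_\omega\|\psi^\omega-\chi^\omega\|^2=\operatorname{def}(\mathcal G)/N .$$

Choose spanning sets $\alpha^1,\dots,\alpha^W$ of $A$ and $\beta^1,\dots,\beta^W$ of $B$, and expand each $\psi^\omega$ in the products $\alpha^u\beta^v$. The coefficients define a bilinear map $\Gamma:\mathbb R^W\times\mathbb R^W\to\mathbb R^\Omega$ with

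$$\Psi_j(\mathbf x)=\Gamma\big(\alpha_j(\mathbf x),\beta(\mathbf x)\big),\qquad \alpha_j=(\alpha_j^u)_u,\quad\beta=(\beta^v)_v .$$

The second argument does not depend on $j$. So the linear space $Z_{\mathbf x}=\Gamma(\mathbb R^W,\beta(\mathbf x))$ contains every $\Psi_j(\mathbf x)$. Let $\Pi_{\mathbf x}$ be the orthogonal projection onto $Z_{\mathbf x}$, and put

$$\rho_j(\mathbf x)=|\Pi_{\mathbf x}\mathbf e_{\omega_j(\mathbf x)}|^2\in[0,1],\qquad\eta(\mathbf x)=\sum_j(1-\rho_j(\mathbf x)).$$

Since $1-\rho_j(\mathbf x)$ is the squared distance from $\mathbf e_{\omega_j(\mathbf x)}$ to $Z_{\mathbf x}$, we have $\mathbb E\eta\le\operatorname{def}(\mathcal G)/N$.

*Step 2: a small space of tensors.* Let $Y$ be the span of all $\Gamma(\xi,\zeta)^{\otimes t}$ with $\xi,\zeta\in\mathbb R^W$. This tensor is a homogeneous polynomial of degree $t$ in each of $\xi$ and $\zeta$. Its coefficients span a space containing $Y$, so

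$$\dim Y\le\binom{W+t-1}{t}^2\le\frac{(W+t)^{2t}}{(t!)^2}.\tag{1}$$

By polarization, $Y$ contains all symmetric tensors in $Z_{\mathbf x}^{\otimes t}$, for every $\mathbf x$.

*Step 3: many orthonormal tensors project onto $Y$.* For a set $O$ of $t$ distinct cells, let $\mathbf e_O$ be the sum of the $t!$ ordered tensor products of the $\mathbf e_\omega$, $\omega\in O$, divided by $\sqrt{t!}$. These tensors are orthonormal. Let $P_Y$ be the orthogonal projection onto $Y$. The map $\Pi_{\mathbf x}^{\otimes t}$ is an orthogonal projection and $\Pi_{\mathbf x}^{\otimes t}\mathbf e_O\in Y$, so

$$|P_Y\mathbf e_O|^2\ \ge\ |\Pi_{\mathbf x}^{\otimes t}\mathbf e_O|^2=\operatorname{per}\big(\Pi_{\mathbf x}[O,O]\big)\ \ge\ \prod_{\omega\in O}\Pi_{\mathbf x}[\omega,\omega].$$

The last step is Marcus's inequality [10]: the permanent of a positive semidefinite matrix is at least the product of its diagonal entries.

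Let $J$ range over the sets of $t$ pairwise disjoint clusters. For uniform $\mathbf x$, the set $\{\omega_j(\mathbf x):j\in J\}$ is uniform over $N^t$ possibilities, and different $J$ give different sets. Hence

$$\dim Y\ \ge\ \sum_O|P_Y\mathbf e_O|^2\ \ge\ N^t\,\mathbb E\sum_J\prod_{j\in J}\rho_j(\mathbf x).$$

*Step 4: counting disjoint clusters.* Choose the members of $J$ one at a time. After fewer than $t$ choices, at least $r_t$ clusters are disjoint from those chosen. Their weights $\rho_j(\mathbf x)$ sum to at least $(r_t-\eta(\mathbf x))_+$. Thus

$$t!\sum_J\prod_{j\in J}\rho_j(\mathbf x)\ge(r_t-\eta(\mathbf x))_+^t .$$

By Jensen's inequality, (1) and $t!\ge(t/e)^t$,

$$N^t(r_t-\mathbb E\eta)_+^t\le t!\dim Y\le\Big(\frac{e(W+t)^2}{t}\Big)^t .$$

Take $t$th roots and use $N\,\mathbb E\eta\le\operatorname{def}(\mathcal G)$. ∎

#### 5.2.2 Application to networks

**Lemma 3.** Suppose $r_t\ge1$, and consider a network with $k$ outputs and $U\le\frac25\sqrt{t\,r_tN}$ units. Let its weights depend on a variable $s$. Suppose that, at a given $s$, the weights and all $z_u(\mathbf x),h_u(\mathbf x)$ are differentiable in $s$, with $dh_u(\mathbf x)=\gamma_u(\mathbf x)\,dz_u(\mathbf x)$ for some numbers $\gamma_u(\mathbf x)$. Then the derivative of the output has its range in a space $AB$ for which

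$$\operatorname{def}(\mathcal I)\ \ge\ r_tN/2 .\tag{2}$$

*Proof.* Treat the outputs as further pre-activations $z_{U+1},\dots,z_{U+k}$. Let $B=\operatorname{span}(1,x_1,\dots,x_p,h_1,\dots,h_U)$. In any direction of differentiation,

$$dz_u=\xi_u+\sum_v w'_{uv}\gamma_v\,dz_v,\qquad \xi_u=db_u+\sum_i dw_{ui}\,x_i+\sum_v dw'_{uv}\,h_v\in B,$$

where $v$ runs over the hidden units before $u$. Solving this triangular system at each $\mathbf x$ gives $dz_{U+j}=\sum_{u=1}^{U+k}\alpha_j^u\xi_u$. The functions $\alpha_j^u$ do not depend on the direction. So we may take $A=\operatorname{span}(\alpha^1,\dots,\alpha^{U+k})$ and $W=U+k+p+1$.

Since $r_t\ge1$, we have $t\le k$. Also $p\le ck$ and $\sqrt N\ge n\ge200ck$. Therefore

$$W+t\le U+3ck\le0.415\sqrt{t\,r_tN},$$

and Theorem 3 gives $\operatorname{def}(\mathcal G)\ge0.53\,r_tN$. The codimension of $\mathcal I$ in $\mathcal G$ is $k(n^c-(n-1)^c)\le ckN/n\le N/200$. Removing one dimension lowers the deficiency by at most 1, and (2) follows. ∎

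### 5.3 Proofs of Theorems 1, 2 and 4

We use the following standard facts about definable sets and maps in an o-minimal expansion of the real field [14].

- A definable set differs from its interior by a null set, and a definable map on an open set is differentiable almost everywhere.
- A definable function of one variable is differentiable outside a finite set.
- Taking closures or definable images does not raise dimension.
- Every definable family of nonempty sets has a definable selection.
- In a definable family of functions of one variable, the number of monotone pieces is uniformly bounded.

#### 5.3.1 Proof of Theorem 1

*Upper bound.* Take an assignment attaining $\phi$, and apply Proposition 1 to the clusters assigned to each feature. This outputs all $I_{T_j}f$ with $O(\phi\sqrt N)$ units. Compute each $I_Sf$ with $S\subsetneq T_j$ separately, by Lemma 1. Since $\sqrt n\ge10ck$, these cost at most

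$$8k\big((1+\sqrt n)^c-\sqrt N\big)\le16ck\sqrt{N/n}\le2\sqrt N$$

units in total.

*Lower bound.* Fix $U\le\frac25\mu\sqrt N$ and an assignment of activations to the units. There are finitely many such choices. Keep only the $k$ outputs for $T_1,\dots,T_k$, which gives a definable map $\Phi:\mathbb R^P\to\mathcal Y$. The map $f\mapsto(I_{T_j}f)_j$ is a linear surjection onto $\mathcal I$. It therefore suffices to show that $\mathcal I\cap\overline{\operatorname{Im}\Phi}$ is null in $\mathcal I$.

Suppose it is not. Then it contains a bounded open cube $Q$, in orthonormal coordinates of $\mathcal I$. Choose a definable $\theta(s,\varepsilon)$ such that

$$R_\varepsilon(s)=\Phi(\theta(s,\varepsilon))-s$$

has norm less than $\varepsilon$ for all $s\in Q$ and $\varepsilon>0$. On each axis-parallel segment in $Q$, each orthonormal coordinate of $R_\varepsilon$ has at most $K$ monotone pieces, where $K$ depends neither on the segment nor on $\varepsilon$. The absolute value of its derivative along the segment thus has integral at most $2K\varepsilon$. By Fubini's theorem,

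$$\int_Q\|DR_\varepsilon(s)\|_F\,ds\to0\quad\text{as }\varepsilon\to0 .\tag{3}$$

Now fix $\varepsilon$. We check the hypothesis of Lemma 3 at almost every $s$. All the functions involved are definable, hence differentiable almost everywhere. Where $\sigma_u$ is differentiable at $z_u(\mathbf x)$, take $\gamma_u(\mathbf x)=\sigma_u'(z_u(\mathbf x))$. Otherwise $z_u(\mathbf x)$ takes one of finitely many exceptional values. Almost every point of such a level set is interior to it. There $dh_u(\mathbf x)=0$, and we take $\gamma_u(\mathbf x)=0$.

Apply Lemma 3 with a $t$ attaining $\mu$. For each basis vector $\varphi_i$ of $\mathcal I$, the vector $DR_\varepsilon(s)\varphi_i$ is an element of $AB$ minus $\varphi_i$. So $\|DR_\varepsilon(s)\|_F^2\ge\operatorname{def}(\mathcal I)\ge N/2$ almost everywhere, contradicting (3).

*Comparison of $\phi$ and $\mu$.* For $\ell\ge0$, let $S_\ell$ be the union of at most $2^\ell-1$ clusters attaining $r_{2^\ell}$. Then $S_0=\emptyset$, $|S_\ell|\le c2^\ell$, and at most $\mu^2/2^\ell$ clusters avoid $S_\ell$. For $\ell=\lceil\log_2(k+1)\rceil$, no cluster avoids $S_\ell$.

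Assign each cluster to one of its features in the first $S_\ell$ that it meets. The clusters assigned at stage $\ell\ge1$ avoid $S_{\ell-1}$. By Cauchy–Schwarz, that stage costs at most

$$\sqrt{c2^\ell\cdot\mu^2/2^{\ell-1}}=\sqrt{2c}\,\mu .$$

Sum over the stages, using subadditivity of the square root for features that occur in several stages. ∎

#### 5.3.2 Proof of Theorem 2

(a) A network with one output and $U$ units has at most $(U+p+1)^2$ parameters. The closure of its set of output functions has at most this dimension. Since $\dim\mathcal F\ge k(n-1)^c\ge0.99kN$, almost every $f$ satisfies

$$U_{\rm pred}(f)\ge\sqrt{0.99kN}-p-1\ge\tfrac12\sqrt{kN}.$$

In an AddNN, the interaction $I_{T_j}$ depends only on the $j$th sub-network. The same dimension count shows that each sub-network needs at least $\frac12\sqrt N$ units. By Lemma 1, $4\lceil\sqrt N\rceil$ units each suffice. Finally, $\phi\le\sqrt{pk}$ by Cauchy–Schwarz, so Theorem 1 gives

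$$U_{\rm anova}(f)\le C\sqrt{pkN}\le2C\sqrt p\,U_{\rm pred}(f).$$

(b) The upper bound was just proved. Each feature lies in $ck/p$ clusters, so each cluster meets at most $c^2k/p$ clusters. For $t=\lceil p/(2c^2)\rceil$ this gives $r_t\ge k/2$. Hence $\mu\ge\sqrt{t\,r_t}\ge\sqrt{pk}/(2c)$, and Theorem 1 gives the lower bound.

(c) By (a) and (b), only the upper bound on $U_{\rm pred}$ remains. Up to an output bias, $f=\sum_Tg_T$ with $g_T\ge0$. For each set $S$ of $c/2$ features, compute an integer code of $\mathbf x_S$ by Lemma 1, and then all indicators $\mathbf 1[\mathbf x_S=a]$. Split each cluster once into an ordered pair of halves $(S,S')$. Then

$$f=\sum_{S,a}\mathbf 1[\mathbf x_S=a]\Big(\sum_{S',a'}g_{S\cup S'}(a,a')\,\mathbf 1[\mathbf x_{S'}=a']\Big),$$

where $S'$ runs over the partners of $S$. This takes one gate for each $(S,a)$, and the total is $O\big(\binom p{c/2}n^{c/2}\big)$ units.

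For Remark 1, take $c=2$. For each $i$, the same use of $n$ gates gives $\sum_{i'\ne i}I_{\{i,i'\}}f$, after shifting the terms to be nonnegative. The main effects are affine in the indicators. ∎

#### 5.3.3 Proof of Theorem 4

Let $M=\dim\mathcal I$, $D=\dim\mathcal Y=kn^p$ and $0<\varepsilon<1$. We use orthonormal coordinates on both spaces. We may assume that the layers are nonempty, so $L\le U$. Since $\mu\le k$, the proof of Lemma 3 gives $P\le W^2\le k^2N$. Also $M\le kN$. We bound the volume of the set of $s$ in the unit ball that some weights approximate with error less than $\varepsilon$.

*Step 1: activation patterns.* Fix a pattern $\gamma_u(\mathbf x)\in\{0,1\}$ and replace each $h_u$ by $\gamma_uz_u$. This gives a polynomial map $\Phi^\gamma$ of degree at most $L+1$. It agrees with $\Phi$ at all weights for which $\gamma_u(\mathbf x)=\mathbf 1[z_u(\mathbf x)>0]$ throughout.

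We use the following form of Warren's bound [16, Lemma 17]: $m\ge P$ polynomials of degree at most $d$ in $P$ variables have at most $2(2emd/P)^P$ patterns of positivity. Once the pattern on earlier layers is fixed, the pre-activations of a layer are at most $Un^p$ polynomials of degree at most $L$. Apply the bound layer by layer, padding the list when it has fewer than $P$ members. It follows that at most $n^{O(pLP)}$ patterns occur.

*Step 2: a smooth family of good weights.* Fix $\gamma$ and $K>0$. Let $\mathcal O$ be the open set of $s\in\mathcal I$ with $\|s\|<1$ for which some $|\theta|<K$ satisfies

$$Q(\theta,s):=\|\Phi^\gamma(\theta)-s\|^2<\varepsilon^2 .$$

Put $\lambda=\varepsilon^2/(K+1)^2$ and $H(\theta,s)=\theta+\nabla_\theta Q/(2\lambda)$. This is a polynomial map of degree at most $2L+1$. By Sard's theorem it has a regular value $\theta_0$ with $|\theta_0|<1$. Then

$$\Sigma=\{(\theta,s):H=\theta_0,\ \|s\|<1,\ Q<2\varepsilon^2\}$$

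is empty or a smooth manifold of dimension $M$.

For $s\in\mathcal O$, the coercive function $\theta\mapsto Q(\theta,s)+\lambda|\theta-\theta_0|^2$ has minimum less than $2\varepsilon^2$, and a minimizer gives a point of $\Sigma$. So the projection of $\Sigma$ to $\mathcal I$ covers $\mathcal O$. Let $\Sigma'$ be the open part of $\Sigma$ on which this projection is a local diffeomorphism. By Sard's theorem again, $\operatorname{vol}\mathcal O\le\int_{\Sigma'}ds$.

*Step 3: the error changes quickly.* On $\Sigma'$, the weights $\theta$ are locally a function of $s$. Let $E$ be the derivative of $\Phi^\gamma(\theta(s))-s$. Lemma 3 applies to $\Phi^\gamma$, and $\|Ev\|^2\ge\operatorname{dist}(v,AB)^2$ for $v\in\mathcal I$. The quadratic form on the right has eigenvalues $\kappa_i\in[0,1]$, with $\sum_i\kappa_i\ge N/2$ by (2).

Consider the map

$$\Lambda=\big(s,\ (\Phi^\gamma(\theta)-s)/\varepsilon\big):\Sigma'\to(-2,2)^{M+D}.$$

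Using $a^\kappa\le1+\kappa a$ for $a>0$ and $\kappa\in[0,1]$, its Jacobian $J$ with respect to $s$ satisfies

$$\det J^TJ=\det(\mathrm{Id}+\varepsilon^{-2}E^TE)\ge\prod_i(1+\varepsilon^{-2}\kappa_i)\ge\prod_i\varepsilon^{-2\kappa_i}\ge\varepsilon^{-N}.$$

By the Cauchy–Binet formula, $\sum_\pi|\det J_\pi|\ge\varepsilon^{-N/2}$, where $\pi$ runs over the at most $(2D)^M$ choices of $M$ coordinates of $\Lambda$.

*Step 4: counting preimages.* Fix $\pi$ and $y\in(-2,2)^M$. A point of $\Sigma'$ with $\Lambda_\pi=y$ and $\det J_\pi\ne0$ is a nondegenerate solution of the system $H=\theta_0$, $\Lambda_\pi=y$. This system has $P+M$ equations in $P+M$ unknowns, each of degree at most $2L+1$. By Bézout's theorem it has at most $(2L+1)^{P+M}$ nondegenerate solutions. The area formula gives

$$\int_{\Sigma'}|\det J_\pi|\,ds\le4^M(2L+1)^{P+M}.$$

Together with Steps 2 and 3, this yields

$$\operatorname{vol}\mathcal O\le\varepsilon^{N/2}(8D)^M(2L+1)^{P+M}.$$

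The bound does not depend on $K$, so we let $K\to\infty$. Sum over the patterns and divide by the volume of the unit ball, which is at least $M^{-M/2}$. Since $L,M,D\le n^{2p}$ and $P,M\le k^2N$, the probability that some weights achieve error less than $\varepsilon$ is at most

$$n^{C_0pk^2LN}\,\varepsilon^{N/2}$$

for an absolute constant $C_0$. With $C'=2C_0+2$ and $\varepsilon=n^{-C'pk^2L}$, this is at most $2^{-N}$. ∎
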